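\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Regress}{\mathsf{Regress}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Sublinear Time Low-Rank Approximation\\ for Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Musco and Woodruff that, for any $n\times n$ positive semidefinite (PSD) matrix $A$, a rank-$k$ matrix $B$ with $\norm{A-B}_F^2\le(1+\epsilon)\norm{A-A_k}_F^2$ can be found from $\tilde O(nk\cdot\poly(1/\epsilon))$ entries in $\tilde O(nk^{\omega-1}\cdot\poly(1/\epsilon))$ time. The proof needs neither ridge leverage scores nor projection-cost preserving sketches. We use uniform sampling to subtract a low-rank matrix from $A$, leaving a PSD residual of small trace. We then sample the residual by its diagonal, and analyze the sample by conjugating one matrix Chernoff inequality twice. Our query and time bounds are at least as good as the original ones for all parameters, and our output is PSD. Changing one step also recovers the near optimal $\tilde O(nk/\epsilon)$ query bound of Bakshi, Chepurko, and Woodruff, up to a term of lower order in $n$.
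\end{abstract}

\section{Introduction}

Low-rank approximation replaces a large matrix by a product of two thin ones. In the relative-error version of the problem we are given $A\in\R^{n\times n}$, a rank $k\le n$, and $\epsilon\in(0,1)$. We seek $B$ of rank at most $k$ with
\begin{equation}\label{eq:goal}
\norm{A-B}_F^2\le(1+\epsilon)\norm{A-A_k}_F^2,
\end{equation}
where $A_k$ is the rank-$k$ truncated SVD of $A$. Frieze, Kannan, and Vempala \cite{FKV04} used sampling to obtain the weaker additive error $\epsilon\norm{A}_F^2$. Sarl\'os \cite{Sar06} achieved \eqref{eq:goal} by sketching, and Clarkson and Woodruff \cite{CW13} reduced the time to $O(\nnz(A))+n\cdot\poly(k/\epsilon)$. For general inputs one cannot avoid reading most of the matrix, since any unread entry might be huge.

\subsection{Sublinear Time Algorithms for Positive Semidefinite Matrices}

In a PSD matrix, the diagonal limits the size of all other entries. Musco and Woodruff \cite{MW17} showed that such matrices can be approximated in sublinear time with no further assumptions. Their main theorem achieves \eqref{eq:goal}, in factored form and with probability $9/10$, using
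\begin{equation}\label{eq:mw}
\begin{gathered}
O\Big(\frac{nk\log^2n}{\epsilon^{2.5}}+\sqrt n\,k^{1.5}\log^2n\cdot\poly(1/\epsilon)\Big)\ \text{entries and}\\
\tilde O\Big(\frac{nk^{\omega-1}}{\epsilon^{2(\omega-1)}}+\sqrt n\,k^{\omega-0.5}\cdot\poly(1/\epsilon)\Big)\ \text{time},
\end{gathered}
\end{equation}
where $\omega$ is the matrix multiplication exponent. They also proved that $\Omega(nk/\epsilon)$ entries are needed. Bakshi, Chepurko, and Woodruff \cite{BCW20} later gave an algorithm with leading term $\tilde O(nk/\epsilon)$.

Both proofs are long. They estimate the ridge leverage scores of $A^{1/2}$ by the recursive method of \cite{MM17} and compare them to the scores of $A$. They then invoke the column projection-cost preserving sketch of \cite{CMM17}. Finally they need row sketches of that sketch in the Frobenius and spectral norms, each of which \cite{MW17} analyzes through separate head, tail, and cross terms. Recently Bhattacharjee, Epperly, Musco, and Tian \cite{BEMT26} found a much simpler algorithm, but its error is additive.

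\subsection{Our Results}

We prove the main theorem of \cite{MW17} without any of these tools (Theorem \ref{thm:main}). The bounds we obtain imply \eqref{eq:mw} for all $n$, $k$, and $\epsilon$. Beyond basic linear algebra we quote two results: the matrix Chernoff bound and the convergence of subspace iteration. The second serves only to speed up an SVD of a matrix that has already been read.

A variation of one step gives the near optimal dependence on $\epsilon$ (Theorem \ref{thm:opt}). It is not needed for Theorem \ref{thm:main}. Table \ref{tab:results} compares the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Source} & \textbf{Entries Read} & \textbf{Runtime} & \textbf{Error}\\ \hline
\cite{MW17} & $nk/\epsilon^{2.5}$ & $nk^{\omega-1}/\epsilon^{2(\omega-1)}$ & relative\\ \hline
\cite{BCW20} & $nk/\epsilon$ & $n(k/\epsilon)^{\omega-1}$ & relative\\ \hline
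\cite{BEMT26} & $nk/\epsilon^2$ & $nk^2/\epsilon^4$ & additive\\ \hline
\multicolumn{4}{|c|}{\textbf{This Paper}}\\ \hline
Theorem \ref{thm:main} & $nk/\epsilon^2$ & $nk^{\omega-1}/\epsilon^{\omega}$ & relative\\ \hline
Theorem \ref{thm:opt} & $nk/\epsilon$ & $n(k/\epsilon)^{\omega-1}$ & relative\\ \hline
\end{tabular}
\caption{Frobenius norm approximation of PSD matrices, omitting logarithmic factors and terms of lower order in $n$.}
\label{tab:results}
\end{table}

\subsection{Algorithm Overview}

Write $\Delta=\norm{A-A_k}_F$ and $\lambda=\sqrt{\epsilon/k}\cdot\Delta$. We can afford an error of $O(\lambda)$ in each of $k$ directions. Sampling a PSD matrix by its diagonal reaches this accuracy after about $(\text{trace})/\lambda$ samples, so we begin by making the trace small. Repeated uniform sampling gives $A=FF^T+R$, where $F$ has $O(k\log n)$ columns and $R$ is PSD with $\tr R=O(\sqrt n\Delta)$.

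A sampling matrix $S$ with $\tilde O(\sqrt{nk/\epsilon})$ columns now suffices for $R$. We can read all of $W=S^TRS$, though not all of $C=RS$. The key to the proof is the chain
\[
R\preceq 2R^{1/2}SS^TR^{1/2}+\lambda I
\quad\Longrightarrow\quad R^2\preceq 2CC^T+\lambda R
\quad\Longrightarrow\quad C^TC\preceq 2W^2+\lambda W.
\]
The first inequality is a Chernoff bound. The other two follow by conjugating with $R^{1/2}$ and then with $S$. They say that $C$ controls $R$ and that $W$ controls $C$, and they replace the column and row sketching lemmas of the earlier proofs.

Consequently, if $Z$ holds the top $O(k/\epsilon)$ eigenvectors of $W$, then $CZ$ captures every large direction of $R$. We estimate $CZ$ by sampled regression. Together with $F$, the estimate spans a subspace that nearly contains $A_k$. The same regression lemma then finds a near optimal rank-$k$ matrix in this subspace.

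\subsection{Relation to Earlier Techniques}

The outline of the algorithm is due to \cite{MW17}: read a roughly $\sqrt{nk}\times\sqrt{nk}$ submatrix, compute a subspace $Z$ of dimension $O(k/\epsilon)$ from it, and sample columns by the row norms of $Z$. As there, the factor $\sqrt n$ comes from comparing $\ell_1$ and $\ell_2$ norms. Our trace reduction adapts the sample-and-discard scheme and symmetry argument of Chierichetti et al.\ \cite{CGK+17}; see also \cite{CLM+15,SWZ19}. The first inequality in the chain is familiar from the analysis of the Nystr\"om method \cite{MM17}, and \cite{MW17} uses a version of it for tail terms. Diagonal sampling with error proportional to the trace, and the lifting of eigenvectors of a sampled submatrix, are studied in \cite{BMR26}. Our last step follows \cite{CW17} in projecting $A_k$ on both sides, and \cite{BCW20} in sampling the resulting problem on both sides. Our contribution is to show that a trace bound and the chain above are enough to connect these pieces.

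\subsection{Open Questions}

Theorem \ref{thm:opt} exceeds the lower bound by a factor of $\log^2n$ and by an additive $\tilde O(k^2/\epsilon^6)$ term. We do not know whether a comparably short argument gives $O(nk/\epsilon)$ queries for all parameters.

\subsection{Paper Outline}

\noindent\textbf{Section \ref{sec:trace}: Trace Reduction.} We construct the residual $R$.

\medskip\noindent\textbf{Section \ref{sec:diag}: Diagonal Sampling.} We state two standard sampling lemmas, proved in Appendix \ref{app}, and relate $W$, $C$, and $R$.

\medskip\noindent\textbf{Section \ref{sec:full}: Full Algorithm.} We prove the main theorem.

\medskip\noindent\textbf{Section \ref{sec:opt}: Near Optimal Query Complexity.} We improve the dependence on $\epsilon$.

\section{Trace Reduction}\label{sec:trace}

Throughout, $A\in\R^{n\times n}$ is PSD, $\sigma_i(\cdot)$ is the $i^{th}$ largest singular value, and
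\[
\Delta=\norm{A-A_k}_F,\qquad \lambda=\sqrt{\epsilon/k}\cdot\Delta,\qquad m=\lceil 2k/\epsilon\rceil,\qquad \ell=\lceil 8\ln(400n)\rceil.
\]
The values $\Delta$ and $\lambda$ appear only in the analysis. Since $m-k\ge k/\epsilon$, we have $\sigma_{m+1}(A)\le\lambda$. We assume $m<n$, since otherwise reading $A$ and computing $A_k$ meets all of our bounds. As in \cite{MW17}, arithmetic is exact, and for $a\ge b$ we charge $\tilde O(ab^{\omega-1})$ time for the SVD of an $a\times b$ matrix.

Let $x_1,\dots,x_n$ be the columns of $A^{1/2}$, so that $A$ is their Gram matrix. For $K\subseteq[n]$, the squared distance from $x_i$ to the span of $\{x_j:j\in K\}$ is
\[
r_K(i)=A_{ii}-A_{i,K}A_{K,K}^+A_{K,i}.
\]
We first show that a small uniform sample is close to half of the vectors.

\begin{lemma}[Uniform Sampling]\label{lem:half}
Let $U\subseteq[n]$ have size $u\ge1$, and let $K$ consist of $16k$ independent uniform draws from $U$. With probability at least $1/2$, at least half of the $i\in U$ have $r_K(i)\le\theta$, where $\theta=8\Delta/\sqrt u$.
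\end{lemma}
\begin{proof}
Make $q=16k+1$ draws $i_1,\dots,i_q$. Call a draw \emph{far} if its vector has squared distance more than $\theta$ from the span of the other $q-1$, and let $h$ count the far draws. By symmetry, $\E h/q$ equals the expected fraction of $i\in U$ with $r_K(i)>\theta$. By Markov's inequality it is enough to show $\E h\le q/4$.

The far vectors are linearly independent. If $\Delta=0$ this gives $h\le k$ and we are done. Otherwise let $D=A-A_k\succeq0$ and $\tau=\sum_{a=1}^qD_{i_ai_a}$. We claim that $h\le 2k+\tau/\theta$.

To see this, assume $h>k$ and let $\Gamma$ be the Gram matrix of the far vectors. Each diagonal entry of $\Gamma^{-1}$ is the reciprocal of the squared distance from one far vector to the span of the other far vectors. Hence $\tr\Gamma^{-1}\le h/\theta$. Also, $\Gamma$ is a principal submatrix of $D$ plus a matrix of rank at most $k$. So by Weyl's inequality its $h-k$ smallest eigenvalues $\mu_j$ sum to at most $\tau$. Cauchy--Schwarz now gives the claim:
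\[
h(h-2k)\le(h-k)^2\le\Big(\sum_j\mu_j\Big)\Big(\sum_j\mu_j^{-1}\Big)\le\tau h/\theta.
\]
Finally $\E\tau=\frac qu\sum_{i\in U}D_{ii}\le q\Delta/\sqrt u=q\theta/8$, and so $\E h\le2k+q/8\le q/4$.
\end{proof}

\begin{lemma}[Trace Reduction]\label{lem:trace}
Using $O(nk\log n)$ entries of $A$ and $\tilde O(nk^{\omega-1})$ time, we can compute a matrix $F$ with $O(k\log n)$ columns such that $R=A-FF^T$ satisfies $0\preceq R\preceq A$ and, with probability at least $99/100$,
\[
\tr R\le28\sqrt n\,\Delta.
\]
\end{lemma}
\begin{proof}
Start with $U=[n]$ and $J=\emptyset$, and repeat the following until $U$ is empty. With $u=|U|$, draw $\ell$ independent samples $K$ as in Lemma \ref{lem:half}. Keep the one for which the $\lceil u/2\rceil$ smallest values of $r_K$ on $U$ have the least sum. Add this $K$ to $J$, and remove those $\lceil u/2\rceil$ indices from $U$.

There are at most $1+\log_2n$ rounds. By Lemma \ref{lem:half}, the chosen sum is at most $8\sqrt u\Delta$ in every round, except with probability $(1+\log_2n)2^{-\ell}\le1/100$.

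Set $F=A_{[n],J}(A_{J,J}^+)^{1/2}$. Then $R=A^{1/2}(I-P_J)A^{1/2}$, where $P_J$ projects onto the span of $\{x_j:j\in J\}$. Thus $0\preceq R\preceq A$, and $R_{ii}=r_J(i)\le r_K(i)$ for the sample $K$ that removed $i$. Summing over rounds,
\[
\tr R\le\sum_{j\ge0}8\sqrt{n/2^j}\,\Delta\le28\sqrt n\,\Delta.
\]
Each sample costs $O(uk)$ entries and $\tilde O((u+k)k^{\omega-1})$ time, and the values of $u$ sum to at most $2n$. Forming $F$ costs $n|J|$ entries and $\tilde O(nk^{\omega-1})$ time.
\end{proof}

With $F$ in hand, each entry of $R$ costs one query to $A$.

\section{Diagonal Sampling}\label{sec:diag}

The rest of the algorithm samples the rows of various matrices by their squared norms.

\begin{definition}[Sampling Matrix]
For a nonzero matrix $X$, let $p_i=\norm{e_i^TX}_2^2/\norm X_F^2$. Then $\Sample(X,t)$ is a matrix $S$ with $t$ independent columns, each equal to $e_i/\sqrt{tp_i}$ with probability $p_i$.
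\end{definition}

Every row of $S^TX$ has squared norm $\norm X_F^2/t$. Moreover $\E X^TSS^TX=X^TX$ and $\E SS^T\preceq I$. To draw $\Sample(R^{1/2},t)$ we need only the diagonal of $R$, since $p_i=R_{ii}/\tr R$.

The next two lemmas are standard \cite{Tro12,Sar06,DMM08}. Appendix \ref{app} derives them in the form stated here.

\begin{lemma}[Matrix Chernoff]\label{lem:chernoff}
Let $\mu>0$, and let $X$ have at most $n$ columns and independent rows, each of squared norm at most $\mu/\ell$. With probability at least $199/200$, the matrix $G=X^TX$ satisfies
\[
G\preceq2\E G+\mu I\qquad\text{and}\qquad\E G\preceq2G+\mu I.
\]
\end{lemma}

\begin{lemma}[Sampled Regression]\label{lem:reg}
Let $Q$ have $d\le n$ orthonormal columns and let $\delta>0$. Define $\Regress(Q,\delta)$ to be $L=(T^TQ)^+T^T$, where $T=\Sample(Q,s)$ and $s=\lceil d(2\ell+1600/\delta)\rceil$. For any fixed $N$, with probability at least $49/50$,
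\[
\norm{LN-Q^TN}_F^2\le\delta\norm{(I-QQ^T)N}_F^2.
\]
\end{lemma}

Note that $LN$ depends on at most $s$ rows of $N$. We now prove the central lemma.

\begin{lemma}[Lifting from a Submatrix]\label{lem:lift}
Suppose $0\preceq R\preceq A$ and $0<\tr R\le28\sqrt n\Delta$. Let
\[
t=\lceil28\ell\sqrt{nk/\epsilon}\,\rceil,\qquad S=\Sample(R^{1/2},t),\qquad C=RS,\qquad W=S^TRS.
\]
With probability at least $49/50$, we have $\sigma_{m+1}(W)\le3\lambda$ and the following holds. For every orthonormal $Z\in\R^{t\times m}$ with
\begin{equation}\label{eq:Z}
\norm{W(I-ZZ^T)}_2\le2\sigma_{m+1}(W),
\end{equation}
the matrix $E=C(I-ZZ^T)$ has $\norm E_2^2\le78\lambda^2$ and $\norm E_F^2\le178\Delta^2$, and
\begin{equation}\label{eq:lift}
R^2\preceq4(CZ)(CZ)^T+313\lambda^2I.
\end{equation}
\end{lemma}
\begin{proof}
Let $G=R^{1/2}SS^TR^{1/2}$. The rows of $S^TR^{1/2}$ have squared norm $\tr R/t\le\lambda/\ell$. Also $\E\norm{(R-R_k)S}_F^2\le\norm{R-R_k}_F^2\le\Delta^2$, because $0\preceq R\preceq A$. By Lemma \ref{lem:chernoff} and Markov's inequality, with probability at least $49/50$,
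\[
G\preceq2R+\lambda I,\qquad R\preceq2G+\lambda I,\qquad\norm{(R-R_k)S}_F^2\le100\Delta^2.
\]
Since $W$ and $G$ have the same nonzero eigenvalues, the first bound gives $\sigma_{m+1}(W)\le2\sigma_{m+1}(A)+\lambda\le3\lambda$. Conjugating the second bound by $R^{1/2}$, and the result by $S$, gives
\begin{equation}\label{eq:chain}
R^2\preceq2CC^T+\lambda R\qquad\text{and}\qquad C^TC\preceq2W^2+\lambda W.
\end{equation}
A unit vector $x$ orthogonal to $Z$ has $\norm{Wx}_2\le6\lambda$ by \eqref{eq:Z}, and hence $\norm{Cx}_2^2\le72\lambda^2+6\lambda^2$. So $\norm E_2^2\le78\lambda^2$. Substituting $\lambda R\preceq(R^2+\lambda^2I)/2$ into \eqref{eq:chain} gives
\[
R^2\preceq4CC^T+\lambda^2I=4(CZ)(CZ)^T+4EE^T+\lambda^2I,
\]
which proves \eqref{eq:lift}. Finally, if $V$ holds the top $k$ eigenvectors of $R$, then
\[
\norm E_F^2=\norm{V^TE}_F^2+\norm{(I-VV^T)E}_F^2\le k\norm E_2^2+\norm{(R-R_k)S}_F^2\le178\Delta^2.\qedhere
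\]
\end{proof}

Exact top eigenvectors of $W$ satisfy \eqref{eq:Z}. For speed we use subspace iteration instead. If $\Omega\in\R^{t\times m}$ is Gaussian, then for a suitable $q=O(\log t)$ an orthonormal basis of $W^q\Omega$, padded to $m$ columns if needed, satisfies \eqref{eq:Z} with probability at least $99/100$ \cite[Theorem 1]{MM15}.

\section{Full Algorithm}\label{sec:full}

Steps 1--4 below find a subspace that nearly contains $A_k$. Steps 5--6 estimate the restriction of $A$ to this subspace and truncate it.

\paragraph{Algorithm 1} \textbf{PSD Low-Rank Approximation by Diagonal Sampling}
\begin{enumerate}
\item Compute $F$ by Lemma \ref{lem:trace}, and the diagonal of $R=A-FF^T$. If $\tr R=0$, then $A=FF^T$, so return a factor of $A_k$ from the SVD of $F$.
\item Draw $S=\Sample(R^{1/2},t)$ with $t=\lceil28\ell\sqrt{nk/\epsilon}\,\rceil$, and form $W=S^TRS$.
\item Compute an orthonormal $Z\in\R^{t\times m}$ by subspace iteration on $W$.
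\item Draw $L=\Regress(Z,\epsilon)$ and compute $Y=RSL^T$. Let $Q$ be an orthonormal basis for the columns of $F$ and $Y$.
\item Draw independent $L_1,L_2=\Regress(Q,\epsilon^2)$ and compute $X=L_1AL_2^T$.
\item Let $\hat X$ be the PSD matrix of rank at most $k$ nearest to $X$ in Frobenius norm. It is obtained from $(X+X^T)/2$ by keeping the (at most) $k$ largest positive eigenvalues. Return $M\in\R^{n\times k}$ with $MM^T=Q\hat XQ^T$.
\end{enumerate}

\begin{theorem}[Sublinear Time Low-Rank Approximation]\label{thm:main}
Let $A\in\R^{n\times n}$ be PSD and $\epsilon\in(0,1)$. Run with accuracy $\epsilon/c$ for a large enough constant $c$, Algorithm 1 uses
\[
O\Big(\frac{nk\log^2n}{\epsilon}+\frac{nk}{\epsilon^2}+\frac{k^2\log^2n}{\epsilon^6}\Big)\ \text{entries and}\quad
\tilde O\Big(\frac{nk^{\omega-1}}{\epsilon^\omega}+\frac{k^\omega}{\epsilon^{\omega+4}}\Big)\ \text{time}.
\]
With probability at least $9/10$ its output $M\in\R^{n\times k}$ satisfies
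\[
\norm{A-MM^T}_F^2\le(1+\epsilon)\norm{A-A_k}_F^2.
\]
\end{theorem}

These bounds imply \eqref{eq:mw}, because $k\le n$ and $\omega\le2(\omega-1)$. In the proof we write
\[
P=QQ^T,\qquad\Pi=I-P,\qquad\eta=\norm{\Pi A_k}_F.
\]

\begin{lemma}[Finding the Subspace]\label{lem:subspace}
With probability at least $94/100$, either Step 1 returns a factor of $A_k$, or $\eta^2=O(\epsilon\Delta^2)$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:trace}, Lemma \ref{lem:lift}, subspace iteration, and Lemma \ref{lem:reg} (for $Z$ and $N=C^T$) fail with total probability at most $6/100$. When they succeed, $\norm{CZ-Y}_F^2\le\epsilon\norm E_F^2\le178\epsilon\Delta^2$.

Let $V$ be an orthonormal basis for the columns of $\Pi A_k$. It has at most $k$ columns, and $V^TF=0$ and $V^TY=0$. So by \eqref{eq:lift},
\[
\eta^2=\norm{V^TA_k}_F^2\le\norm{V^TA}_F^2=\norm{V^TR}_F^2\le4\norm{V^T(CZ-Y)}_F^2+313k\lambda^2=O(\epsilon\Delta^2).\qedhere
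\]
\end{proof}

\begin{lemma}[Truncating to Rank $k$]\label{lem:core}
For any orthonormal $Q$, with probability at least $96/100$, Steps 5--6 give
\[
\norm{A-MM^T}_F\le\sqrt{\Delta^2+2\eta^2}+6\epsilon(\Delta+\eta).
\]
\end{lemma}
\begin{proof}
We first show that $PA_kP$ is a good solution. In the trace inner product, $\langle A-A_k,A_k\rangle=0$. Also $\langle A-A_k,PA_kP\rangle\ge0$, since both matrices are PSD. As $A_k-PA_kP$ is the orthogonal sum of $\Pi A_k$ and $PA_k\Pi$,
\[
\norm{A-PA_kP}_F^2\le\Delta^2+\norm{A_k-PA_kP}_F^2\le\Delta^2+2\eta^2.
\]

Next apply Lemma \ref{lem:reg} to $L_1$ with $N=A$, and then to $L_2$ with $N=(L_1A)^T$. With probability at least $96/100$,
\begin{align*}
\norm{L_1A-Q^TA}_F&\le\epsilon\norm{\Pi A}_F,\\
\norm{X-L_1AQ}_F&\le\epsilon\norm{L_1A\Pi}_F\le\epsilon\big(\norm{Q^TA\Pi}_F+\epsilon\norm{\Pi A}_F\big)\le2\epsilon\norm{\Pi A}_F.
\end{align*}
Thus $\gamma=\norm{X-Q^TAQ}_F$ is at most $3\epsilon\norm{\Pi A}_F\le3\epsilon(\Delta+\eta)$.

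Finally let $A'=A+Q(X-Q^TAQ)Q^T$, so that $\norm{A-A'}_F=\gamma$ and $Q^TA'Q=X$. For every $H$ we have $\norm{A'-QHQ^T}_F^2=\norm{A'-PA'P}_F^2+\norm{X-H}_F^2$. By the choice of $\hat X$, the matrix $MM^T$ is therefore at least as close to $A'$ as $PA_kP$ is. Hence
\[
\norm{A-MM^T}_F\le\norm{A'-PA_kP}_F+\gamma\le\norm{A-PA_kP}_F+2\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:subspace} and \ref{lem:core} give $\norm{A-MM^T}_F\le(1+O(\epsilon))\Delta$ with probability at least $9/10$. Squaring and rescaling $\epsilon$ proves the error bound.

We now count queries. Step 1 makes $O(nk\log n)$ and Step 2 makes $t^2=O(nk\log^2n/\epsilon)$. Step 4 reads $O(m\ell+m/\epsilon)$ columns, which is $O(nk\log n/\epsilon+nk/\epsilon^2)$ entries. The basis $Q$ has $d=O(k\log n/\epsilon)$ columns. With $s=O(d\ell+d/\epsilon^2)$, the number of distinct entries read in Step 5 is at most
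\[
\min(s,n)^2=O(nd\ell+d^2/\epsilon^4)=O(nk\log^2n/\epsilon+k^2\log^2n/\epsilon^6).
\]

For the runtime, split every matrix product into $m\times m$ blocks, noting that $m\le\min(n,t)$. Step 1 takes $\tilde O(nk^{\omega-1})$ time. Steps 2 and 3 take $\tilde O(t^2m^{\omega-2})=\tilde O(nm^{\omega-1})$. Step 4 takes $\tilde O(nm^{\omega-1}/\epsilon)$. Step 5 takes $\tilde O(nm+m^\omega/\epsilon^4)$, and Step 6 takes $\tilde O(nm^{\omega-1})$. Substituting $m=O(k/\epsilon)$ completes the proof.
\end{proof}

\section{Near Optimal Query Complexity}\label{sec:opt}

The $nk/\epsilon^2$ term comes only from Step 4, which samples columns of $C$ without regard to where $E=C(I-ZZ^T)$ is large. We can remove it by also sampling by the squared column norms of $E$. These norms are unknown. We sample from them by rejection from the diagonal distribution, as \cite{BEMT26} does for PSD matrices, and use random priorities \cite{DLT07} to avoid knowing the rejection threshold.

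\begin{enumerate}
\item[4$'$.] Let $Q$ be an orthonormal basis for the columns of $F$ and the following columns of $C=RS$.
\begin{enumerate}
\item Take $2\ell m$ independent columns, choosing $j$ with probability $\norm{e_j^TZ}_2^2/m$.
\item Draw a fresh $\tilde S=\Sample(R^{1/2},t)$ and form $\tilde E=\tilde S^TRS(I-ZZ^T)$. Each nonzero row $\tilde E_a$ independently proposes a column $j$ with probability $\tilde E_{aj}^2/\norm{\tilde E_a}_2^2$. It gets priority $\norm{\tilde E_a}_2^2/\xi_a$, where $\xi_a$ is independent and uniform in $(0,1]$. Take the $1500\ell m$ proposals of highest priority, or all of them if there are fewer.
\end{enumerate}
\end{enumerate}

\begin{theorem}[Near Optimal Query Complexity]\label{thm:opt}
With Step 4$'$ in place of Step 4, Algorithm 1 meets the guarantee of Theorem \ref{thm:main} using $O\big((nk/\epsilon+k^2/\epsilon^6)\log^2n\big)$ entries and $\tilde O\big(n(k/\epsilon)^{\omega-1}+k^\omega/\epsilon^{\omega+4}\big)$ time.
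\end{theorem}
\begin{proof}
Step 4$'$ reads $t^2+O(n\ell m)$ entries, takes $\tilde O(nm^{\omega-1})$ time, and again gives $d=O(k\log n/\epsilon)$. This proves the cost bounds. Now fix a successful outcome of Steps 1--3. As before, it suffices to show that $\eta^2=O(\epsilon\Delta^2)$ with probability at least $49/50$.

The rows of $\tilde S^TR^{1/2}$ have squared norm at most $\lambda/\ell$, and $\norm{R^{1/2}S(I-ZZ^T)}_2^2\le\norm{W(I-ZZ^T)}_2\le6\lambda$. So the rows of $\tilde E$ have squared norm at most $\rho=6\lambda^2/\ell$. Call a row \emph{marked} if its priority is at least $\rho$. Given $\tilde S$, row $a$ is marked and proposes $j$ with probability exactly $\tilde E_{aj}^2/\rho$. Since row $i$ of $E$ is zero whenever $R_{ii}=0$, the expected number of marked proposals of $j$ is $\norm{Ee_j}_2^2/\rho$. The expected total is $\norm E_F^2/\rho\le15\ell m$, so with probability at least $99/100$ every marked proposal is taken.

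Let $w_j=2\ell\norm{e_j^TZ}_2^2+\norm{Ee_j}_2^2/\rho$. This is the expected number of times that $j$ occurs as a draw in (a) or as a marked proposal. For the analysis, let $T$ have a column $e_j/\sqrt{w_j}$ for each such occurrence, and a zero column for each unmarked row. These columns are independent, with $\E Z^TTT^TZ=I$ and $\E[ETT^TE^T]=EE^T$. The rows of $T^TZ$ and of $T^TE^T$ have squared norms at most $1/(2\ell)$ and $\rho$ respectively. By Lemma \ref{lem:chernoff}, with probability at least $99/100$,
\[
Z^TTT^TZ\succeq I/4\qquad\text{and}\qquad\norm{ET}_2^2\le2\norm E_2^2+6\lambda^2=O(\lambda^2).
\]
Let $v$ be a unit vector orthogonal to $Q$. Then $0=v^TCT=(v^TCZ)Z^TT+v^TET$, so $\norm{v^TCZ}_2\le2\norm{ET}_2=O(\lambda)$. By \eqref{eq:lift}, $\norm{Av}_2=\norm{Rv}_2=O(\lambda)$. Therefore $\eta^2\le k\norm{\Pi A}_2^2=O(\epsilon\Delta^2)$.
\end{proof}

\appendix
\section{Proofs of the Standard Sampling Lemmas}\label{app}

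\begin{proof}[Proof of Lemma \ref{lem:chernoff}]
We use the following case of \cite[Theorem 1.1]{Tro12}. If independent PSD $d\times d$ matrices have norm at most $1/\ell$ and their expectations sum to $I$, then their sum has all eigenvalues in $[1/2,2]$, except with probability $2de^{-\ell/8}$. For $d\le n$ this is at most $1/200$.

Let $H=(\E G+\mu I)^{-1/2}$. Apply the bound to the matrices $Hxx^TH$, one for each row $x^T$ of $X$, together with $\ell$ copies of the fixed matrix $\mu H^2/\ell$. Their sum is $H(G+\mu I)H$. So $\frac12(\E G+\mu I)\preceq G+\mu I\preceq2(\E G+\mu I)$, which rearranges to the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
The rows of $T^TQ$ have squared norm $d/s\le1/(2\ell)$. Lemma \ref{lem:chernoff} with $\mu=1/2$ shows that $G=Q^TTT^TQ\succeq I/4$ with probability at least $199/200$. In that case $LQ=I$, and with $H=(I-QQ^T)N$,
\[
LN-Q^TN=LH=G^{-1}Q^TTT^TH.
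\]
The matrix $Q^TTT^TH$ is a sum of $s$ independent terms, each with mean $Q^TH/s=0$. Hence
\[
\E\norm{Q^TTT^TH}_F^2=\sum_{i:\,p_i>0}\frac{\norm{e_i^TQ}_2^2\,\norm{e_i^TH}_2^2}{sp_i}\le\frac ds\norm H_F^2.
\]
By Markov's inequality and a union bound, $\norm{LN-Q^TN}_F^2\le16\cdot100\cdot\frac ds\norm H_F^2\le\delta\norm H_F^2$ with probability at least $49/50$.
\end{proof}

\end{document}
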